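# Accelerating Augmented Lagrangian Decomposition by Prescribed Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal quadratic approximation method (DQA) minimizes the augmented Lagrangian of a block-angular convex problem by solving the block subproblems in parallel. Suppose that each constraint links at most $N+1$ blocks and that the augmented Lagrangian has quadratic growth with condition number $\kappa$. Ruszczyński's estimate for halving the objective error is of order $N^3\kappa$ iterations, and every constant stepsize needs order $N\kappa$ in the worst case.

Assuming that the subproblems are solved exactly, we prove that $O((N\kappa)^\beta)$ iterations suffice for every $\beta>p=\log 2/\log(1+\sqrt2)\approx0.7864$. Only the stepsizes are changed. They form a cycle determined by $\beta$, $N$ and $\kappa$, some of them exceed one, and the estimate holds at the end of each cycle. The blocks may be nonsmooth and constrained. For prescribed stepsizes, neither the exponent of $N$ nor that of $\kappa$ can be reduced below $p$.

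**Keywords:** Decomposition, Augmented Lagrangians, Nonlinear Jacobi Method, Stepsize Schedules.

## 1. Introduction

An iteration of a parallel decomposition method consists of small independent problems and an exchange of data, so its total cost is governed by the number of iterations. We show that for one classical method this number can be reduced by a polynomial factor through the choice of stepsizes alone.

Given finite convex functions $f_i$, nonempty closed convex sets $X_i$ in Euclidean spaces, and matrices $A_i$, consider the problem

$$\min\sum_{i=1}^L f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^LA_ix_i=b,\qquad x_i\in X_i,\ i=1,\dots,L.\tag{1.1}$$

Let $N\ge1$ be such that each row of the equation involves at most $N+1$ blocks.

The DQA method [9, 13] minimizes the augmented Lagrangian of (1.1) by a relaxed nonlinear Jacobi iteration. Ruszczyński [13, Theorem 2] proved its linear convergence under quadratic growth. For exact subproblem solutions, his estimate halves the error in $O(N^3\kappa)$ iterations, with $\kappa$ defined in (2.2) below. Tappenden, Richtárik and Büke [15] obtained a bound linear in $N$ for a closely related coordinate method under strong convexity. Linear rates for damped block minimization and for successive quadratic approximation under growth conditions are given in [10, 12].

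These analyses use stepsizes not exceeding one. With such stepsizes DQA needs order $\kappa$ iterations, and with a constant stepsize it needs order $N\kappa$ (Example 1).

Our objective is to make the bound sublinear in both parameters at once. Put

$$p=\frac{\log2}{\log(1+\sqrt2)}=0.7864\ldots$$

For every $\beta>p$ we construct a cycle of $O((N\kappa)^\beta)$ positive stepsizes that halves the error under quadratic growth, provided that the subproblems are solved exactly. We also obtain an accelerated estimate without any growth condition.

Sections 2 and 3 fix the assumptions and describe the method. Section 4 treats stepsizes smaller than one, which give the gain in $N$. Section 5 inserts long steps, which give the gain in $\kappa$. The speed of convergence is established in section 6, and lower bounds in section 7.

The idea of joining two schedules by a longer step, and the exponent $p$, come from the silver stepsizes of Altschuler and Parrilo [2] for the gradient method. Our two inductions are modelled on the concatenation inequalities of Grimmer, Shu and Wang [6] and Zhang and Jiang [17]. The first is carried out in a dual form, in the spirit of [3].

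Silver stepsizes are also known to accelerate the proximal gradient method [5], where the subproblem changes with the stepsize, and the relaxed proximal point method [16]. Neither result covers DQA, whose subproblems are fixed and whose proximal term is an *indefinite* quadratic form. Handling both signs of this form in one schedule is the main difficulty here. For linear systems, scheduled Jacobi relaxation is a Chebyshev iteration [1], but that argument requires linearity.

Our result concerns DQA itself. Restarted momentum methods such as [4], which change both the subproblems and the update, attain order $\sqrt{N\kappa}$. Our constants are large and are not bounded as $\beta\downarrow p$, so we make no claim of practical efficiency.

Throughout, $\beta\in(p,1)$ is fixed. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on $\beta$, unless another argument is displayed. The Euclidean norm is $\|\cdot\|_2$.

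## 2. Preliminaries

Write $X=X_1\times\dots\times X_L$ and $Ax=\sum_iA_ix_i$. For a multiplier $\pi$ and a penalty $\rho>0$, the method of multipliers requires the solution of

$$\min_{x\in X}\Big[F(x)=\sum_{i=1}^Lf_i(x_i)+\pi^T(b-Ax)+\frac\rho2\|b-Ax\|_2^2\Big].\tag{2.1}$$

We assume that its solution set $\hat X$ is nonempty and denote the optimal value by $\hat F$. Let $\alpha$ be the largest spectral norm of the matrices $A_i$. The following condition is used only where stated.

**Quadratic Growth Condition.** For some $\gamma>0$ and all $x\in X$, $F(x)-\hat F\ge\gamma\,\mathrm{dist}(x,\hat X)^2$.

Under this condition, $\kappa$ denotes any number with

$$\kappa\ge\max\{1,\rho\alpha^2/\gamma\}.\tag{2.2}$$

For the lower bounds we shall need one external result, which sharpens [8].

**Proposition 1** (Jeong and Hong [7, Theorem 1.2]). *There is an absolute constant $c_0>0$ with the following property. Let $M>0$, $K\ge2$ and $0<\epsilon<1$. Suppose that $n$ gradient steps with prescribed real stepsizes multiply the squared distance to the minimizer by at most $\epsilon$, for every $M$-smooth and $M/K$-strongly convex function, in every dimension and from every starting point. Then $n\ge c_0K^p\log(1/\epsilon)$.*

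## 3. The separable approximation

Define three symmetric bilinear forms:

$$\langle u,v\rangle=\rho\sum_{i=1}^L(A_iu_i)^TA_iv_i,\qquad(u,v)=\rho(Au)^TAv,\qquad[u,v]=(u,v)-\langle u,v\rangle.$$

The first two give seminorms $\|u\|$ and $|u|$, respectively. The quantity $[u]=[u,u]$ may have either sign. Put

$$\nu_\lambda(u)=|u|^2+\lambda\|u\|^2,\qquad\nu=\nu_1,\qquad\omega=N+1.$$

The Cauchy–Schwarz inequality, applied to each row, gives

$$|u|^2\le\omega\|u\|^2.\tag{3.1}$$

The function $\tilde F(x,y)=F(x)-\frac12[x-y]$ is separable in $x$. Minimizing it amounts to minimizing $F$ in each block with the other blocks frozen at $y$. We assume that its minimum over $X$ is attained for every $y$. This holds, in particular, when the $X_i$ are bounded, as in [13].

**The DQA Method**

*Step 1.* Given $y$, find a minimizer $x$ of $\tilde F(\cdot,y)$ over $X$.

*Step 2.* Replace $y$ by $y+\tau(x-y)$, where $\tau$ is the next prescribed stepsize, and return to Step 1.

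The point $y$ is only a parameter of the subproblems, and we allow it to leave $X$.

A *state* is a pair consisting of a point $y$ and a minimizer $x$ of $\tilde F(\cdot,y)$ over $X$. Until the end of section 6, subscripts label states rather than blocks. For a state $j$, set

$$d_j=y_j-x_j,\quad E_j=\nu(d_j),\quad\varphi_j=\tilde F(x_j,y_j),\quad\Delta_j(x)=\tilde F(x,y_j)-\varphi_j.$$

Thus a step is $y_{j+1}=y_j-\tau_jd_j$. Each $\hat x\in\hat X$ gives a state with $y=x=\hat x$ and $\varphi=\hat F$.

**Lemma 1.** *For any states $i,j$ and any $x\in X$, with $u=y_i-y_j$,*

$$\Delta_j(x)\ge\tfrac12\|x-x_j\|^2,\tag{3.2}$$

$$\Delta_j(x)=\Delta_i(x)+\Delta_j(x_i)-[u,x-x_i],\tag{3.3}$$

$$\varphi_i-\varphi_j\ge\langle d_j,u\rangle-(d_i,u)+\tfrac12|u|^2+\tfrac12\|d_i-d_j\|^2\ge\langle d_j,u\rangle-\tfrac12|d_i|^2,\tag{3.4}$$

$$\langle d_i-d_j,u\rangle+(d_i-d_j,u)\ge|u|^2+\|d_i-d_j\|^2.\tag{3.5}$$

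*Proof.* The function $\tilde F(\cdot,y_j)-\frac12\|\cdot\|^2$ is convex, which gives (3.2). The difference $\Delta_j-\Delta_i$ is affine with linear part $-[u,\cdot]$, which gives (3.3). Next,

$$\Delta_j(x_i)=\varphi_i-\varphi_j+[u,d_i]-\tfrac12[u],\qquad x_i-x_j=u-d_i+d_j.$$

Substitution in (3.2) yields (3.4). Adding the first inequality of (3.4) to its counterpart with $i$ and $j$ exchanged yields (3.5). ∎

The value $\varphi$ is a forward–backward envelope [11], and (3.5) is of the kind used in projection methods [14].

We record a consequence of (3.5). Consider positive steps from state $0$ to state $n$, and any state $z$. Put $R_j=\nu(y_j-y_z)^{1/2}$, $\bar R=\max_{j\le n}R_j$, and, summing over $j<n$,

$$\ell=\sum\tau_j,\qquad Q=\sum\tau_j^2E_j,\qquad\mathcal D=\sum\tau_j\big(|y_j-y_z|^2+\|d_j-d_z\|^2\big).$$

Then

$$R_n^2+2\mathcal D\le R_0^2+Q+2\ell\sqrt{E_z}\,\bar R,\qquad\bar R\le R_0+\sqrt Q+2\ell\sqrt{E_z}.\tag{3.6}$$

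The first inequality follows by expanding $R_{j+1}^2$ and using (3.5). The second follows by applying the first to every initial segment.

## 4. Short stepsizes

Since $\beta>p$, we can fix $\theta$ such that

$$0.41\le\theta<\sqrt2-1,\qquad\sigma:=2+\theta,\qquad\sigma^\beta>2.$$

In particular, $\theta\sigma<1$. Let $t_0\le1/16$ be a small constant, to be fixed in the proof of Lemma 2.

The *size* of a sequence of stepsizes in $(0,1)$ is $t=\prod_j(1-\tau_j)^{-1}-1$. Its sum $\ell$ satisfies $t/(1+t)\le\ell\le t$. We call a sequence *short* if its size is at most $t_0$ and it is either

- an *elementary step*, that is, a single step of size at most $1/(2\omega)$; or
- a *join* $(S_1,\tau,S_2)$ of two short sequences of equal size $t$, with $\tau=\theta t$ or $\tau=0$.

A zero step is omitted. Thus repeating a short sequence $2^i$ times gives a short sequence, as long as the size is at most $t_0$.

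For $0<t\le t_0$ we define a short sequence $S(t)$ of size $t$. If $t\le1/(2\omega)$, it is elementary. Otherwise it is $(S(s),\theta s,S(s))$, where $(1+s)^2/(1-\theta s)=1+t$. Since $s\le t/\sigma$ and $\sigma^\beta>2$,

$$S(t)\text{ has at most }C\big(1+(\omega t)^\beta\big)\text{ steps}.\tag{4.1}$$

For a run of a short sequence, let $V_\lambda$ be the sum of the following terms. Each elementary step $j$ contributes $\tau_j^2\nu_\lambda(d_j)$. Each join contributes $s^2\nu_\lambda(d_m)$, where $s$ is the size of its parts and $m$ is the state at the end of its first part. Clearly $\sum_j\tau_j^2\nu_\lambda(d_j)\le V_\lambda$.

We shall repeatedly use the inequality

$$\|v\|^2-\|w\|^2\le h\|w\|^2+(1+1/h)\|v-w\|^2\qquad(h>0).\tag{4.2}$$

**Lemma 2.** *Let a short sequence of size $t$ lead from state $0$ to state $n$. Put $a=(y_0-y_n)/t$ and $Y=\|d_0-a\|^2+\|d_0-d_n\|^2$. Then*

*(a)* $\ |d_n|^2+\frac1{2t}\|d_n-a\|^2\le|a|^2+4t\|a\|^2$;

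*(b)* $\ |d_n|^2+|d_0-a|^2+\frac1{4t}Y\le|d_0|^2+16t\|d_0\|^2$;

*(c)* $\ V_\lambda\le C\nu_\lambda(y_0-y_n)$ *for $t\le\lambda\le1$.*

*Proof.* The weights $w_j=\tau_j\prod_{i\le j}(1-\tau_i)^{-1}$ sum to $t$, and $\bar x:=t^{-1}\sum w_jx_j=y_n-a$. Put $e=d_n$ and

$$D=\sum_jw_j\Delta_n(x_j),\qquad Z=\frac{t^2}2\big([a]-[e]\big),\qquad\Sigma=Z-D.$$

We prove by induction that, for a constant $K\ge8$ and all $\lambda\in[t,1]$,

$$\Sigma\ge0,\qquad V_\lambda\le K\Sigma+2t^2\nu_\lambda(e).\tag{4.3}$$

By (3.2) and convexity, the first inequality implies

$$Z\ge D\ge\frac t2\|a-e\|^2.\tag{4.4}$$

*An elementary step.* Here $x_1-x_0=a-e$, and (3.3) gives $\Delta_1(x_0)+\Delta_0(x_1)=t[a,a-e]$. By (3.1) and (3.2),

$$\Sigma=t\Delta_0(x_1)-\frac{t^2}2[a-e]\ge\frac t4\|a-e\|^2.$$

Also $V_\lambda=t^2\nu_\lambda(a)\le2t^2\nu_\lambda(e)+2t\|a-e\|^2$. This proves (4.3).

*A join.* Let the parts have size $t$ and quantities $a_i,\bar x_i,D_i,Z_i,\Sigma_i$, $i=1,2$. Let them end at states $m$ and $n$, and let primes refer to the join. Set

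$$g=d_m,\quad u=y_m-y_n,\quad\chi=x_m-\bar x_2,\quad r=\frac{1+t}{1-\tau},\quad s=r-1,\quad q=\frac{t'}t.$$

Then $t'=s+rt$ and $q\ge r+1$. From $u=\tau g+ta_2$ and $g=u+a_2-\chi$ we get

$$g=ra_2-\frac{\chi}{1-\tau},\qquad u=sa_2-\frac{\tau\chi}{1-\tau},\qquad tg+u=t'a_2-s\chi.\tag{4.5}$$

In the join, the middle step has weight $s-t$ and the weights of the second part are multiplied by $r$. Hence (3.3) gives

$$D'=D_1+s\Delta_n(x_m)+t[u,a_1-g]+rD_2.$$

Since $Z'=\frac12[ta_1+u]-\frac12t'^2[e]$, it follows that

$$\Sigma'=\Sigma_1+\tfrac12[tg+u]-\tfrac12t'^2[e]-s\Delta_n(x_m)-rD_2.$$

Let $D_*=\sum w_j\Delta_m(x_j)$, summed over the second part with its own weights. By (3.3) and (3.2),

$$D_*=D_2-t\Delta_n(x_m)-t[u,\chi],\qquad D_*\ge\frac t2\|\chi\|^2.$$

Substituting (4.5) and eliminating $[u,\chi]$, we obtain the identity

$$\Sigma'=\Sigma_1+(q+r)\Sigma_2+(q^2-q-r)Z_2+rt\Delta_n(x_m)+qD_*+h[\chi],$$

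where $h=s^2/2-t'\tau/(1-\tau)$.

As $t\to0$, the ratio $h/t^2$ tends to $1/2$ if $\tau=0$, and to $(1-\theta\sigma)/2>0$ if $\tau=\theta t$. Fix $t_0$ so small that $ct^2\le h\le t/2$ and $r^2\le5/4$. Since $q^2-q-r\ge1$ and $q\ge2$,

$$\Sigma'\ge\Sigma_1+\Sigma_2+cG,\qquad G:=Z_2+t^2\nu(\chi)\ge0.$$

Next, (4.2) with parameter $t/6$ and (4.4) give

$$t^2\nu_\lambda(a_2)=t^2\nu_\lambda(e)+2Z_2+(1+\lambda)t^2\big(\|a_2\|^2-\|e\|^2\big)\le\tfrac43t^2\nu_\lambda(e)+CZ_2.$$

By (4.5), $\nu_\lambda(g)\le\frac32\nu_\lambda(a_2)+C\nu(\chi)$. Therefore $t^2\nu_\lambda(g)\le2t^2\nu_\lambda(e)+CG$, and

$$V_\lambda'\le K(\Sigma_1+\Sigma_2)+3t^2\nu_\lambda(g)+2t^2\nu_\lambda(e)\le K(\Sigma_1+\Sigma_2)+CG+8t^2\nu_\lambda(e).$$

Here $C$ does not depend on $K$, and $t'\ge2t$. Thus (4.3) holds for a sufficiently large $K$.

*The three assertions.* Assertion (a) follows from (4.4) and from (4.2) with parameter $4t$. The same use of (4.2), together with (a), gives $Z\le Ct^2\nu_t(a)$. Also (a) gives $\nu_\lambda(e)\le C\nu_\lambda(a)$. Since $\Sigma\le Z$, (c) follows from (4.3).

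For (b), identity (3.3) gives

$$\sum w_j\Delta_0(x_j)+t\Delta_n(x_0)=D+t^2[a,d_0-a-ta].$$

Using (3.2) on the left and $D\le Z$ on the right, we get

$$\frac1t\big(\|d_0-a-ta\|^2+\|d_0-e-ta\|^2\big)\le[d_0]-[e]-[d_0-a]-2t[a].$$

The left side is at least $Y/(2t)-2t\|a\|^2$. Apply (4.2) with parameter $8t$ to $\|e\|^2-\|d_0\|^2$, and use $\|a\|^2\le2\|d_0\|^2+2Y$. This yields

$$|e|^2+|d_0-a|^2+\Big(\frac3{8t}-1-8t\Big)Y\le|d_0|^2+16t\|d_0\|^2,$$

which implies (b) because $t\le1/16$. ∎

**Lemma 3.** *In the setting of Lemma 2, for $t\le\lambda\le1$,*

*(a)* $\ E_n\le(1+Ct)\nu(a)$ *and* $\nu_t(d_n)\le C\nu_t(a)$;

*(b)* $\ E_n+\nu(d_0-a)\le(1+Ct)E_0$ *and* $Y\le4tE_0$;

*(c)* $\ \sum\tau_j^2\nu_\lambda(d_j)\le Ct^2\nu_\lambda(d_0)$;

*(d)* $\ \nu(y_j-y_0)\le Ct^2E_0$ *for $0\le j\le n$;*

*(e)* $\ \sum\tau_j(\varphi_j-\varphi_0)\ge-Ct^2E_0$;

*(f)* $\ \varphi_0-\varphi_n\ge t\big(E_0-C\nu_t(d_0)\big)$.

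*Proof.* Parts (a) and (b) follow from the corresponding parts of Lemma 2, using (4.2) with parameters $4t$ and $8t$. Lemma 2(b) gives $\nu_\lambda(a)\le C\nu_\lambda(d_0)$, so (c) follows from Lemma 2(c). Part (d) follows from (c) and from (3.6) with $z=0$.

By (3.4), $\varphi_j-\varphi_0\ge\langle d_0,y_j-y_0\rangle-(d_j,y_j-y_0)$. Moreover,

$$2\sum\tau_j(d_j,y_j-y_0)=\sum\tau_j^2|d_j|^2-|y_n-y_0|^2.$$

So (c) and (d) give (e).

Finally, (3.4) gives $\varphi_0-\varphi_n\ge t\langle d_n,a\rangle-t(d_0,a)$, and $\langle d_n,a\rangle\ge\|d_0\|^2-2\|d_0\|\sqrt Y-Y$. Lemma 2(b) gives $Y\le Ct\nu_t(d_0)$ and $|a|^2\le C\nu_t(d_0)$. These imply (f). ∎

A long step may leave a very large residual $d$. The next sequence absorbs it by starting slowly.

**Lemma 4.** *For every $\zeta>0$ there is a short sequence of size $t_0$, with at most $C(\zeta)\omega^\beta$ steps, such that every run satisfies $\sum\tau_j^2E_j\le\zeta\,\nu(y_0-y_n)$.*

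*Proof.* Let $1+s_i=(1+t_0)^{2^{-i}}$, and let $I\ge1$ be the first index with $s_I\le1/(32\omega)$. Let $r$ be a power of two. Let $W_i$ consist of $r$ copies of $S(t_i)$, where $(1+t_i)^r=1+s_i$. The sequence

$$(W_I,W_I,W_{I-1},\dots,W_1)$$

is short and has size $t_0$. Since $s_i\le2^{-i}t_0$, (4.1) bounds its length by $Cr(I+\omega^\beta)\le Cr\omega^\beta$.

If $W_i$ starts at state $m$, then by Lemma 3(b,c) it contributes at most $Crt_i^2E_m\le Cs_i^2E_m/r$ to the sum. Except for the first copy of $W_I$, the quantities $s_i^2E_m$ are distinct join terms of $V_1$.

Let the first copy end at state $m$. By (3.1) and Lemma 3(b), $\nu(d_0-d_m)\le8\omega s_IE_0\le E_0/4$, so $E_0\le4E_m$. The whole sum is therefore at most $CV_1/r$. Apply Lemma 2(c) and take $r$ large. ∎

Lemma 3(b) permits $E$ to grow by a constant factor whenever the stepsizes add up to one. We need a much stronger estimate over long runs. When a sequence is repeated, the superscript $(k)$ marks the state after $k$ repetitions.

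**Lemma 5.** *Let $0<\zeta\le t_0$ and let $T\ge T_0(\zeta)$ be sufficiently large. There is a short sequence $P$, of size $t\le\zeta$ and sum $\ell$, such that $\lfloor3T/\ell\rfloor$ repetitions contain at most $C(\zeta)\omega^\beta T^{4-3\beta}$ steps. For $0\le(l-k)\ell\le3T$ it satisfies*

$$E^{(l)}\le(1+C/T)E^{(k)},\tag{4.6}$$

$$\ell\sum_{k\le i<l}|d^{(i)}|^2\le CE^{(k)},\tag{4.7}$$

$$\varphi^{(k)}-\varphi^{(l)}\ge\ell\sum_{k\le i<l}E^{(i)}-CE^{(k)}.\tag{4.8}$$

*The constants in (4.6)–(4.8) do not depend on $\zeta$.*

*Proof. Case 1: $\omega\le T^3$.* Let $P$ be one step of size $\zeta/(2\omega)$. The number of steps is at most $C(\zeta)\omega T\le C(\zeta)\omega^\beta T^{4-3\beta}$.

For consecutive states, put $v=d^{(i)}-d^{(i+1)}$. By (3.5) and (3.1),

$$E^{(i+1)}\le E^{(i)}-2\ell|d^{(i)}|^2-\frac2\ell\|v\|^2+\nu(v)\le E^{(i)}-2\ell|d^{(i)}|^2.$$

This proves (4.6) and (4.7). By (3.4),

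$$\varphi^{(i)}-\varphi^{(i+1)}\ge\frac\ell2\big(\|d^{(i)}\|^2+\|d^{(i+1)}\|^2\big)-\ell|d^{(i)}|^2.$$

Summing and using (4.7) gives (4.8).

*Case 2: $\omega>T^3$.* Take $t=T^{-3}$ and $P=S(t)$. The count follows from (4.1). Let $r\in[T^2,2T^2)$ be a power of two. For large $T$, $r$ repetitions form a short sequence of size $s$, where $1/T\le rt\le s\le3/T$. Put

$$a^{(i)}=\frac{y^{(i)}-y^{(i+1)}}t,\qquad v_i=\frac{y^{(i)}-y^{(i+r)}}s.$$

Lemma 3(b) gives

$$E^{(i)}\le(1+C/T)E^{(k)}\quad(k\le i\le k+r),\qquad\sum_{i=k}^{k+r-1}\nu(d^{(i)}-a^{(i)})\le CE^{(k)}.\tag{4.9}$$

We have $v_k=(t/s)\sum_{i=k}^{k+r-1}a^{(i)}$, with $t/s\le1/r$ and $r^{-1/2}\le1/T$. The triangle and Cauchy–Schwarz inequalities therefore yield

$$\nu(v_k)\le(1+C/T)E^{(k)}.\tag{4.10}$$

Now compare the repetitions that start at $(i)$ and at $(i+r)$. Let $j,j'$ be corresponding states in them, and put $u_j=y_j-y_{j'}$. Their stepsizes agree, so (3.5) gives

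$$\nu(u_{j+1})\le\nu(u_j)-2\tau_j|u_j|^2+\tau_j^2|d_j-d_{j'}|^2.$$

By Lemma 3(d), $2|u_j|^2\ge s^2|v_i|^2-Ct^2(E^{(i)}+E^{(i+r)})$. Sum over the repetition, apply Lemma 3(c) with $\lambda=s$, and note that $\ell\nu\le\nu_s$. Since $t^2/s^2\le2\ell/T$, we obtain, with $h=C\ell/T$,

$$\nu(v_{i+1})\le\nu(v_i)-\ell|v_i|^2+h\big(\nu_s(d^{(i)})+\nu_s(d^{(i+r)})\big).$$

Define $U_i=\nu(v_i)+h\sum_{j=i}^{i+r-1}\nu_s(d^{(j)})$. Lemma 3(a), applied to $r$ repetitions, gives

$$E^{(i+r)}\le(1+C/T)U_i,\qquad\nu_s(d^{(i+r)})\le C\big(|v_i|^2+sU_i\big).\tag{4.11}$$

Consequently, for large $T$,

$$U_{i+1}\le U_i-\ell|v_i|^2+2h\,\nu_s(d^{(i+r)})\le(1+C\ell/T^2)U_i-\frac\ell2|v_i|^2.$$

By (4.9) and (4.10), $U_k\le(1+C/T)E^{(k)}$. Hence, over the range $k\le i\le l-r$,

$$U_i\le(1+C/T)E^{(k)},\qquad\ell\sum_i|v_i|^2\le CE^{(k)}.$$

Use (4.9) for the first $r$ repetitions and (4.11) for the others. This gives (4.6) and also $\ell\sum_{k\le i<l}\nu_s(d^{(i)})\le CE^{(k)}$. The latter implies (4.7) and, with Lemma 3(f), implies (4.8). ∎

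## 5. Long stepsizes

Fix $\xi\in(0,1]$ with $(1+\xi)\theta\sigma<1$. Put $\Gamma=(1+\xi)(1+1/\xi)$ and

$$W(u)=\|u\|^2+(1+\xi)|u|^2,\qquad W^+(u)=\|u\|^2+\Gamma|u|^2.$$

We say that a sequence of stepsizes has *type* $(T,\delta,\eta)$ if, for every run from a state $0$ to a state $n$ and for every state $z$,

$$2T(\varphi_n-\varphi_z)+W^+(y_n-y_z)+(1-\delta)T^2E_n\le R^2+\eta H(R+4H),\tag{5.1}$$

where $R=W(y_0-y_z)^{1/2}$ and $H=T\sqrt{E_z}$.

Thus $T$ measures progress, while $\delta$ and $\eta$ measure errors. Increasing $\delta$ or $\eta$ preserves the property. We first obtain it without long steps.

**Lemma 6.** *There is a constant $C_*$ such that, for every $T\ge C_*$, some sequence of at most $C\omega^\beta T^{4-3\beta}$ positive steps has type $(T,C_*/T,C_*/T)$.*

*Proof.* Constants $T_1\ge1$ and $\zeta$ will be chosen in that order, and $T$ is large compared with both. Until they are chosen, $C$ does not depend on them.

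Run the sequence of Lemma 4 from state $0$ to a state $(0)$. Then repeat the sequence $P$ of Lemma 5 exactly $l=\lceil(T+T_1+1)/\ell\rceil$ times, ending at $n=(l)$. The number of steps is as asserted.

Take any $k$ such that $T'=(l-k)\ell\in[T-1,T+1]$. Then $T_1\le k\ell\le T_1+3$. We estimate the run before and after $(k)$ separately.

*Before $(k)$.* Let $\mathcal D$ and $Q$ be the sums in (3.6) for this part, and put

$$\Omega=\nu(y_0-y^{(0)}),\qquad G=|y_0-y_z|^2+\mathcal D+E_z.$$

By Lemma 3(a), $E^{(0)}\le C\Omega$. We claim that

$$\Omega\le CG.\tag{5.2}$$

The Cauchy–Schwarz inequality gives $\|y_0-y^{(0)}\|^2\le2\mathcal D+2E_z$. Let $h\le1/2$ be a small constant and assume $\zeta\le h$. Consider an initial group of repetitions of $P$ whose stepsizes sum to a number in $[h,2h]$. By Lemma 3(d) and (4.6), all its points satisfy $\nu(y_j-y^{(0)})\le Ch^2\Omega$. Averaging over them with weights $\tau_j$ gives

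$$|y^{(0)}-y_z|^2\le2\mathcal D/h+Ch^2\Omega.$$

Hence $\Omega\le(2+4/h)G+Ch^2\Omega$, and a sufficiently small $h$ gives (5.2).

Put $a^{(i)}=(y^{(i)}-y^{(i+1)})/t$. Lemma 3(b) gives $\|d^{(i)}\|^2\le2\|a^{(i)}\|^2+8tE^{(i)}$, so

$$E^{(i)}\le2|d^{(i)}|^2+4\|a^{(i)}\|^2.$$

Also $\ell\|a^{(i)}\|^2\le\sum\tau_j\|d_j\|^2$, summed over that repetition. Using (4.6) and (4.7), we get

$$k\ell E^{(k)}\le2\ell\sum_{i<k}E^{(i)}\le C\big(E^{(0)}+\mathcal D+k\ell E_z\big).$$

Therefore

$$E^{(k)}\le CG/T_1+CE_z.\tag{5.3}$$

Lemma 4, Lemma 3(c) and (4.6) give $Q\le\zeta\Omega+Ckt^2E^{(0)}\le C\zeta T_1G$. By (3.6),

$$\nu(y^{(k)}-y_z)\le\nu(y_0-y_z)-2\mathcal D+C\zeta T_1G+C(T_1)\sqrt{E_z}\big(R+\sqrt{E_z}\big).\tag{5.4}$$

*After $(k)$.* Apply the first inequality of (3.4) to the pair $z,j$. Since $\tau_j\le1/2$, it gives

$$2\tau_j(\varphi_j-\varphi_z)+\|y_{j+1}-y_z\|^2+\frac{\tau_j}2|y_j-y_z|^2\le\|y_j-y_z\|^2+2\tau_jE_z.\tag{5.5}$$

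We sum (5.5) over the steps after $(k)$. By Lemma 3(e) and (4.8),

$$\sum\tau_j(\varphi_j-\varphi_n)\ge\ell\sum_{i=k}^{l-1}\big((i-k+1)\ell-C\big)E^{(i)}.$$

Consider a final group of repetitions whose stepsizes sum to a number in $[4\Gamma,4\Gamma+1]$. Its points satisfy $|y_j-y_n|^2\le C\ell\sum_{i=k}^{l-1}E^{(i)}$, by Lemma 3(d) and the Cauchy–Schwarz inequality. Hence

$$\frac12\sum\tau_j|y_j-y_z|^2\ge\Gamma|y_n-y_z|^2-C\ell\sum_{i=k}^{l-1}E^{(i)}.$$

The sum of (5.5) thus gives

$$2T'(\varphi_n-\varphi_z)+W^+(y_n-y_z)+2\ell\sum_{i=k}^{l-1}\big((i-k+1)\ell-C\big)E^{(i)}\le\|y^{(k)}-y_z\|^2+2T'E_z.$$

By (4.6), the terms with negative coefficients contribute at least $-CE^{(k)}$. The others contribute at least $(1-C/T)(T'-C)^2E_n$.

*Combining the two parts.* With (5.3) and (5.4) we obtain

$$\begin{aligned}&2T'(\varphi_n-\varphi_z)+W^+(y_n-y_z)+(1-C/T)T^2E_n\\&\qquad\le\nu(y_0-y_z)-2\mathcal D+C(\zeta T_1+1/T_1)G+C(T_1)\sqrt{E_z}\big(R+T\sqrt{E_z}\big).\end{aligned}$$

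Choose $T_1$, and then $\zeta$, so that the coefficient of $G$ is at most $\xi$. The right side is then at most $R^2+(C/T)H(R+4H)$.

The resulting inequality depends on $k$ only through $T'$ in its first term. It holds for some $T'\le T$ and for some $T'\ge T$. A convex combination of the two proves (5.1). ∎

We now join two sequences by a long step. The error of the first sequence enters with a small coefficient, which will be essential.

**Lemma 7.** *There is a constant $\delta_0\in(0,1/4]$ with the following property. Let $S_i$ have type $(T,\delta_i,\eta_i)$, where $0\le\delta_i,\eta_i\le\delta_0$, $i=1,2$, and $T\ge1/\delta_0$. Then $(S_1,\theta T,S_2)$ has type $(\sigma T,\delta,\eta)$ with*

$$\delta=0.175\,\delta_1+\delta_2+5\eta_2+\frac1T,\qquad\eta=\frac{\eta_1+\eta_2}\sigma+\frac1T.\tag{5.6}$$

*Proof.* Let $S_1$ end at $m$ and $S_2$ at $n$. Put

$$g=Td_m,\quad e=Td_n,\quad u=y_m-y_n,\quad v=u-\theta g,\quad\Phi=2T(\varphi_m-\varphi_n).$$

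Let $\vartheta=(1+\xi)^2\theta^2<\sigma^{-2}$ and $B=\theta^2\|g\|^2+\vartheta|g|^2$. Then $B\le\nu(g)/4$, and for every $w$,

$$(1+\xi)|w-\theta g|^2\le\Gamma|w|^2+\vartheta|g|^2.\tag{5.7}$$

Fix $z$, let $R$ and $H$ be as in (5.1), and put $R_1=W(y_{m+1}-y_z)^{1/2}$. By (3.4) for the pair $z,m$ and by (5.7),

$$2\theta T(\varphi_m-\varphi_z)+R_1^2\le W^+(y_m-y_z)+B+H^2/T.$$

Adding (5.1) for $S_1$ gives

$$2(1+\theta)T(\varphi_m-\varphi_z)+R_1^2+(1-\delta_1)\nu(g)-B\le R^2+\eta_1H(R+4H)+H^2/T.\tag{5.8}$$

By (3.4) for the pair $m,z$, the first term is at least $-3H(R_1+\frac12\|g\|)-\frac3{2T}|g|^2$. For small $\delta_0$, the terms containing $g$ then total at least $\frac12\nu(g)-\frac32H\|g\|\ge-\frac98H^2$. Therefore $R_1^2-3HR_1\le R^2+HR+3H^2$, whence

$$R_1\le R+4H.$$

Add (5.1) for $S_2$ to (5.8) and use this bound. We get

$$2\sigma T(\varphi_n-\varphi_z)+W^+(y_n-y_z)+J\le R^2+\eta\,\sigma H(R+4\sigma H),$$

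where

$$J=(1+\theta)\Phi+(1-\delta_1)\nu(g)-B+(1-\delta_2)\nu(e).$$

It remains to prove $J\ge(1-\delta)\sigma^2\nu(e)$. We use three inequalities:

$$\Phi\ge W^+(u)+(1-\delta_2)\nu(e)-B-5\eta_2\nu(g),\tag{5.9}$$

$$W(v)\ge(1-\delta_2-5\eta_2)\nu(e),\tag{5.10}$$

$$\Phi\le2\langle g,u\rangle+\nu(e)/T.\tag{5.11}$$

The first follows from (5.1) for $S_2$ with $z=m$. The second is trivial if $W(v)\ge\nu(e)$, and otherwise follows from (5.1) for $S_2$ with $z=n$. The third follows from (3.4) for the pair $n,m$.

Write $(1+\theta)\Phi=\sigma\Phi-\Phi$, and apply (5.9) to the first term and (5.11) to the second. Let $\mu=\sigma^2-\sigma-1$, so that $1<\mu<\sigma$. Expansion verifies the identity

$$\sigma\|u\|^2-2\langle g,u\rangle+\big(1-(1+\sigma)\theta^2\big)\|g\|^2=\mu\|v\|^2+(1-\theta\sigma)\|v-g\|^2.$$

Also, (5.7) gives $\sigma\Gamma|u|^2\ge\mu(1+\xi)|v|^2-\mu\vartheta|g|^2$. With $\delta_3=\delta_1+5\sigma\eta_2$ we conclude that

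$$\begin{aligned}J\ge{}&\mu W(v)+(1-\theta\sigma)\|v-g\|^2+(1-\sigma^2\vartheta)|g|^2-\delta_3\nu(g)\\&+\big((1+\sigma)(1-\delta_2)-1/T\big)\nu(e).\end{aligned}$$

Now $\nu(g)\le1.01\,W(v)+101\|v-g\|^2+|g|^2$. For small $\delta_0$, the last two terms, multiplied by $\delta_3$, are absorbed by the positive terms above. By (5.10),

$$J\ge\big(\sigma^2(1-\delta_2)-1.01\,\delta_3-5\mu\eta_2-1/T\big)\nu(e).$$

Since $\sigma\ge2.41$, we have $1.01/\sigma^2<0.175$ and $(5.05\sigma+5\mu)/\sigma^2<5$. This gives the required bound. ∎

## 6. Speed of convergence

If the two parts in Lemma 7 were always identical, our bound on $\delta$ would grow geometrically. We therefore require more accuracy of the second part and less of the first.

**Theorem 1.** *For every $\beta\in(p,1)$, $N\ge1$ and $T\ge1$ there is a sequence of at most $C(NT)^\beta$ positive stepsizes, depending only on $\beta$, $N$ and $T$, with the following property. Suppose that (2.1) and the subproblems have solutions. Then DQA with exact subproblem solutions, started at $y_0\in X$, ends at a point $y_+\in X$ such that*

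$$F(y_+)-\hat F\le\frac{\rho\alpha^2\,\mathrm{dist}(y_0,\hat X)^2+4\big(F(y_0)-\hat F\big)}{2T}.\tag{6.1}$$

*Proof.* Let $K$ be a large constant. For $0<\delta\le\delta_0$ and $\delta T\ge K$ we construct a sequence $\Pi(T,\delta)$ of type $(T,\delta,10^{-4}\delta)$.

If $\delta T\le4K$, take the sequence of Lemma 6. It has the required type when $K\ge10^4C_*$. Otherwise put

$$\Pi(T,\delta)=\Big(\Pi\big(T/\sigma,\min\{1.7\delta,\delta_0\}\big),\ \ \theta T/\sigma,\ \ \Pi\big(T/\sigma,0.7\delta\big)\Big).$$

In each part, the product of the two arguments lies between $K$ and $1.7\delta T/\sigma$. Hence the recursion is well defined and terminates.

By (5.6), the two errors of the join are at most

$$(0.175\cdot1.7+0.7+0.00035)\,\delta+\frac\sigma T\qquad\text{and}\qquad\frac{2.4}{2.41}\,10^{-4}\delta+\frac\sigma T.$$

The first coefficient is $0.99785$, and $\sigma/T\le\delta/K$. For large $K$ the errors are therefore at most $\delta$ and $10^{-4}\delta$.

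Let $n(T,\delta)$ be the length of $\Pi(T,\delta)$, and put $M=\delta_0^{-6/7}/(\sigma^\beta-2)$. We claim that

$$n(T,\delta)+1\le C\omega^\beta T^\beta\big(M+\delta^{-6/7}\big).\tag{6.2}$$

For $\delta T\le4K$ this follows from Lemma 6, because $4(1-\beta)<4(1-p)<6/7$. In the recursive case we use

$$1.7^{-6/7}+0.7^{-6/7}<0.635+1.358<2.$$

The bounds for the two parts then add up to at most

$$C\omega^\beta T^\beta\sigma^{-\beta}\big(2M+\delta_0^{-6/7}+2\delta^{-6/7}\big)\le C\omega^\beta T^\beta\big(M+\delta^{-6/7}\big),$$

with the same $C$. This proves (6.2).

Replace $T$ by $\max\{T,K/\delta_0\}$, which only strengthens (6.1) and changes the constant in the length. Run $\Pi(T,\delta_0)$ to a state $n$, and append the stepsize $1$. Then $y_+=x_n\in X$.

In (5.1), take the state $z$ given by the solution $\hat x$ nearest to $y_0$. Here $H=0$. Since $F(x_n)=\varphi_n+\frac12[d_n]\le\varphi_n+\frac12E_n$ and $(1-\delta_0)T\ge1$, we get

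$$2T\big(F(x_n)-\hat F\big)\le\|y_0-\hat x\|^2+2|y_0-\hat x|^2.$$

The first term on the right is at most $\rho\alpha^2\mathrm{dist}(y_0,\hat X)^2$. Convexity of $F-\frac12|\cdot|^2$ and optimality of $\hat x$ give $|y_0-\hat x|^2\le2(F(y_0)-\hat F)$. This proves (6.1). ∎

Theorem 1 needs no growth condition. For a fixed problem and starting point, it gives accuracy $\epsilon$ in $O(\epsilon^{-\beta})$ iterations. Our main result follows from it.

**Theorem 2.** *In addition to the assumptions of Theorem 1, let the Quadratic Growth Condition hold, and let $\kappa$ satisfy (2.2). There is a cycle of at most $C(N\kappa)^\beta$ positive stepsizes, depending only on $\beta$, $N$ and $\kappa$, such that the point $y^{(k)}$ reached after $k$ cycles belongs to $X$ and satisfies*

$$F(y^{(k)})-\hat F\le2^{-k}\big(F(y_0)-\hat F\big).$$

*In particular, relative accuracy $\epsilon\le1/2$ is reached in at most $C(N\kappa)^\beta\log(1/\epsilon)$ iterations.*

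*Proof.* The numerator in (6.1) is at most $(\kappa+4)(F(y_0)-\hat F)$. Take $T=\kappa+4$ and repeat the sequence of Theorem 1. ∎

Two applications discussed in [13] illustrate the two parameters. In scenario decomposition one can arrange $N=1$, and Theorem 2 replaces $\kappa$ by $\kappa^\beta$. In a multicommodity flow problem with $L$ commodities one has $N\le L-1$, and it replaces $L^3\kappa$ by $(L\kappa)^\beta$.

## 7. Lower bounds

A rescaled form of Example 1 in [13] shows that Theorem 2 needs both variable stepsizes and stepsizes greater than one.

**Example 1.** Take $N+1$ scalar blocks with $X_i=\mathbb R$, $f_i(x_i)=x_i^2/\kappa$, $A_i=1$, $b=\pi=0$ and $\rho=1$. A step multiplies vectors with zero sum and constant vectors, respectively, by

$$1-\frac{2\tau}{\kappa+2}\qquad\text{and}\qquad1-\tau\Big(1+\frac{N\kappa}{\kappa+2}\Big).$$

By the first factor, stepsizes in $[0,1]$ need order $\kappa$ iterations to halve the error. By the second, a constant stepsize must satisfy $0<\tau<6/N$. It therefore needs order $N\kappa$ iterations.

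The exponents in Theorem 2 can be compared with those of arbitrary prescribed stepsizes by embedding the gradient method in DQA.

**Theorem 3.** *Let $N\ge6$ and $\kappa\ge8$. Suppose that a fixed sequence of $n$ real stepsizes halves $F-\hat F$ for every problem and starting point covered by Theorem 2. Then $n\ge c\max\{N,\kappa\}^p$, with an absolute constant $c>0$.*

*Proof.* We use two families of problems with unconstrained blocks, identical functions $f_i=f$, $b=\pi=0$ and $\rho=1$. An asterisk denotes the convex conjugate.

First, let $\psi$ be $2/\kappa$-strongly convex and $1/2$-smooth. Take two blocks with $A_1=I$ and $A_2=-I$, and put

$$f=\big(\psi^*-\tfrac12\|\cdot\|_2^2\big)^*.$$

Then $f$ is $2/\kappa$-strongly convex and $1$-smooth, and $\psi$ is its Moreau envelope. At $y=(w,w)$, both subproblems have the solution $w-\nabla\psi(w)$.

Second, let $\psi$ be $2$-strongly convex and $(1+N/2)$-smooth. Take $N+1$ blocks with $A_i=I$, and put

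$$g(u)=N\psi(-u/N)-\frac{\|u\|_2^2}{2N},\qquad f=g^*-\tfrac12\|\cdot\|_2^2.$$

Then $g$ is $1/N$-strongly convex and $1/2$-smooth, so $f$ is $1$-strongly convex and $(N-1)$-smooth. At $y=(w,\dots,w)$, each subproblem has the solution $\nabla g(-Nw)=w-\nabla\psi(w)$.

Both families satisfy (2.2). On each, DQA reproduces the gradient method for $\psi$ with the same stepsizes. The condition numbers of the two classes of functions $\psi$ are $K=\kappa/4$ and $K=(N+2)/4$, both at least $2$.

In both families $F$ is smooth and strongly convex, with constants depending only on $N$ and $\kappa$. Repeating the sequence $k$ times therefore multiplies the squared distance to the minimizer of $\psi$ by at most $C(N,\kappa)2^{-k}$. For large $k$, Proposition 1 gives

$$kn\ge c_0K^p\big(k\log2-\log C(N,\kappa)\big).$$

Divide by $k$ and let $k\to\infty$. ∎

Thus, with prescribed stepsizes, a bound $O(N^{\beta_1}\kappa^{\beta_2})$ for halving the error holds whenever both exponents exceed $p$, and fails whenever either is smaller than $p$. We have not settled the endpoint $p$, nor proved a lower bound of order $(N\kappa)^p$ when both parameters grow together.
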